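# Sharp Convergence Rates of the Riccati Iteration for Discrete-time Markov Jump Systems with Indefinite Weight Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite-horizon control problem is usually approached through long finite horizons, so it matters how long they must be. This article studies the question for linear systems with $n$ states, $L$ Markov modes, multiplicative noise and indefinite quadratic costs. Following Li, Han and Zhang, we assume that the system is mean square stabilizable and that a set $\mathcal S$, given by a matrix inequality and a kernel condition, is nonempty. From any terminal weight strictly above an element of $\mathcal S$, the Riccati iteration converges to the maximal solution. Either the convergence is geometric, or the error has exact order $N^{-\alpha}$ with $\alpha\in(0,1]$ rational. In the second case no stabilizing gain is optimal, and a stability margin $\delta$ has an excess cost of exact order $\delta^\alpha$.

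We determine the largest possible value of $1/\alpha$. It is $2^{nL-1}$ in general and $\max\{(2n)^{L-1},2^{n(L-1)-1}\}$ without multiplicative noise. For $L\ge2$, it is $2^{n(L-1)-1}$ for irreducible chains and $2^{n-1}$ when all transition probabilities are positive. The proof estimates the error along a chain of invariant subspace families and counts the critical steps that the transition graph permits.

## 1 Introduction

Markov jump linear systems model plants whose parameters change abruptly at random times. Their linear quadratic theory rests on coupled Riccati equations [2]. For indefinite weights, [3] treated discrete-time systems with multiplicative noise, [4] added Markov jumps, and [5] studied maximal and stabilizing solutions of the algebraic equations. Li, Han and Zhang [1] approached the infinite-horizon problem through the limit of the Riccati iteration. They assumed that a set $\mathcal S$ of subsolutions is nonempty, together with an exact observability condition, and they gave no rate of convergence.

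The rate is delicate when the maximal solution is not stabilizing. We call this the critical case. Recent convergence results for indefinite weights, such as [12], concern stabilizing solutions. However, the hypotheses of [1] do not exclude the critical case (Remark 1).

Three lines of earlier work bear on it.

- Without jumps or noise, convergence in the critical case is classical [6]. Doubling algorithms then converge linearly with ratio $1/2$ under suitable hypotheses [7], [8], which corresponds to an error $O(1/N)$.
- Foster and Ney [9] found survival probabilities of order $N^{-1/2^{L-1}}$ for decomposable critical branching processes with $L$ types. Some scalar Riccati recursions are survival recursions of this kind, so for $n=1$ this slow rate is theirs.
- Sturm [10] proved error bounds for linear matrix inequalities that lose one square root at each step of facial reduction.

To our knowledge, the worst rate for coupled Riccati equations with matrix states has not been determined.

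This article determines it for stabilizable systems with $\mathcal S\ne\emptyset$ and terminal weights strictly above an element of $\mathcal S$. Theorem 1 shows that in the critical case one rational exponent $\alpha$ governs both the Riccati iteration and the cost of a stability margin. Theorems 2 and 3 give the exact maximum of $1/\alpha$ in four classes of systems. Without noise, two different mechanisms compete, and the one that wins depends on $n$ and $L$. Two modes chosen by a fair coin can already raise the horizon needed for accuracy $\varepsilon$ from order $\varepsilon^{-1}$ to order $\varepsilon^{-2^{n-1}}$. The extremal systems also satisfy the observability hypothesis of [1] when every mode has positive initial probability, so that hypothesis gives no better rate.

Section 2 contains the setting and some standard tools. Section 3 proves the results, Section 4 gives a numerical example, and Section 5 concludes.

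We use the following notation.

- $Y'$ is the transpose, $r(\cdot)$ is the spectral radius, and $e_1,\dots,e_n$ is the standard basis.
- For tuples $X=(X_1,\dots,X_L)$, products, inverses, ranges and inequalities are taken mode by mode. Also $\|X\|=\max_i\|X_i\|$ and $\langle Z,X\rangle=\sum_i\operatorname{tr}(Z_iX_i)$.
- $a\lesssim b$ means $a\le\kappa b$ for a constant $\kappa$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the system and the terminal weight. Estimates in $\delta$ or $N$ are for small $\delta>0$ or large $N$.

## 2 Preliminaries

Consider the system
$$x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)+(C_{\theta(k)}+D_{\theta(k)}\omega(k))u(k),\qquad x(k)\in\mathbb R^n.\tag{1}$$
The observed Markov chain $\theta$ takes values in $\{1,\dots,L\}$ and has transition probabilities $\rho_{ij}$. Every mode has positive initial probability. The scalars $\omega(k)$ are independent of each other and of $\theta$, with mean zero and variance one. The system is *noise-free* if $B=D=0$. We call $j$ a *successor* of $i$ if $\rho_{ij}>0$.

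For symmetric tuples $Q,R,P$, put
$$J_N=\mathrm E\Big\{\sum_{k=0}^{N-1}\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big]+x(N)'P_{\theta(N)}x(N)\Big\}.$$
Let $J$ be the corresponding infinite sum without terminal term.

**Problem 1.** Among the mean square stabilizing controllers $u(k)=K_{\theta(k)}x(k)$, find one that minimizes $J$ for every initial state and mode.

**Problem\*.** Minimize $J_N$ over adapted controls.

Write $\mathcal E(P)_i=\sum_j\rho_{ij}P_j$ and
$$\begin{aligned}
\Upsilon(P)&=R+C'\mathcal E(P)C+D'\mathcal E(P)D,\qquad M(P)=C'\mathcal E(P)A+D'\mathcal E(P)B,\\
\Phi_K(P)&=(A+CK)'\mathcal E(P)(A+CK)+(B+DK)'\mathcal E(P)(B+DK),\\
\mathcal R(P)&=Q+\Phi_0(P)-M(P)'\Upsilon(P)^\dagger M(P).
\end{aligned}$$
A gain $K$ is stabilizing exactly when $r(\Phi_K)<1$. As in [1], $\mathcal S$ is the set of symmetric $\tilde P$ such that, with $\tilde Q=Q+\Phi_0(\tilde P)-\tilde P$,
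$$\begin{bmatrix}\tilde Q&M(\tilde P)'\\ M(\tilde P)&\Upsilon(\tilde P)\end{bmatrix}\ge0,\qquad \operatorname{Ker}\Upsilon(\tilde P)\subseteq\operatorname{Ker}C\cap\operatorname{Ker}D .$$

**Assumption 1.** System (1) is mean square stabilizable and $\mathcal S\neq\emptyset$.

This assumption holds throughout. Fix a gain $K^\circ$ and a number $\delta_0>0$ with $r(\Phi_{K^\circ})<1-\delta_0$.

For every $\tilde P\in\mathcal S$, the kernel of $\Upsilon(\tilde P)$ equals $\operatorname{Ker}C\cap\operatorname{Ker}D\cap\operatorname{Ker}R$. These input directions affect neither the state nor the cost, and we delete them. Then
$$\mathcal S=\{P:\Upsilon(P)>0,\ P\le\mathcal R(P)\}.$$
On the domain $\Upsilon(P)>0$, completing the square gives
$$\mathcal R(P)=\min_K\{\Phi_K(P)+Q+K'RK\}.$$
The minimum is in the semidefinite order and is attained at $K=-\Upsilon(P)^{-1}M(P)$. Hence $\mathcal R$ is monotone and concave on this domain. If $P\ge\tilde P\in\mathcal S$, all iterates $\mathcal R^N(P)$ dominate $\tilde P$, and Problem\* has the optimal value $\mathrm E[x(0)'\mathcal R^N(P)_{\theta(0)}x(0)]$.

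The next two lemmas are standard.

**Lemma 1 [13].** Let $\Lambda$ be a linear map on tuples of symmetric matrices that preserves positive semidefiniteness.

1. Both $\Lambda$ and its adjoint have a nonzero positive semidefinite eigenvector for the eigenvalue $r(\Lambda)=\lim_k\|\Lambda^k(I)\|^{1/k}$.
2. If $t>0$, $Y\ge0$ and $tY-\Lambda(Y)>0$, then $r(\Lambda)<t$.
3. If $r(\Lambda)<t$, then $(t-\Lambda)^{-1}$ preserves order.

**Lemma 2 [14].** A function defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. A positive semialgebraic function $f$ on $(0,\delta_0)$ satisfies $f(\delta)\asymp\delta^\beta$ for some rational $\beta$.

For $\tilde P\in\mathcal S$ and $\Upsilon(\tilde P+X)>0$, define
$$T(X)=\mathcal R(\tilde P+X)-\tilde P=\min_K\{\Phi_K(X)+G_K\},\tag{2}$$
where $G_K=\Phi_K(\tilde P)+Q+K'RK-\tilde P\ge0$.

**Lemma 3.** Let $0\le\delta\le\delta_0$ and $\eta>0$.

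1. Suppose $Y\ge0$ and $(1-\delta)Y\ge\Phi_K(Y)+G_K+\eta I$. Then $r(\Phi_K)<1-\delta$, and $X\le Y$ whenever $(1-\delta)X\le T(X)+\eta I$.
2. The equation $(1-\delta)X=T(X)+\eta I$ has a unique solution $X(\delta,\eta)\ge0$. It is positive definite and nondecreasing in $\delta$ and $\eta$. Its minimizing gain in (2) satisfies $r(\Phi_K)<1-\delta$.

*Proof.* Part 1 follows from Lemma 1 and the inequality $(1-\delta)(Y-X)\ge\Phi_K(Y-X)$.

For part 2, iterate $X\mapsto(T(X)+\eta I)/(1-\delta)$ from $0$. The iterates increase and are bounded by $(1-\delta-\Phi_{K^\circ})^{-1}(G_{K^\circ}+\eta I)$. They therefore converge to a positive definite solution. The other claims follow from part 1. ∎

The following fact is known (see [5]). We include a proof for the present hypotheses.

**Lemma 4.** The set $\mathcal S$ has a greatest element $P^+$, and $\mathcal R(P^+)=P^+$. The gain $K^+=-\Upsilon(P^+)^{-1}M(P^+)$ satisfies $r(\Phi_{K^+})\le1$.

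*Proof.* As $\eta\downarrow0$, the tuples $\tilde P+X(0,\eta)$ decrease to a fixed point $P^+\ge\tilde P$ of $\mathcal R$. By Lemma 3, they dominate every element of $\mathcal S$ and their gains are stabilizing. These gains converge to $K^+$. ∎

**Remark 1.** The paper [1] also assumes exact observability: for $u=0$, if $\tilde Q_{\theta(k)}^{1/2}x(k)$ vanishes almost surely on the observation interval, then $x(0)=0$. Its Theorems 2 and 3 state that the iteration from $\tilde P\in\mathcal S$ then converges to $P^+$ and that $K^+$ is stabilizing. Both statements can fail, even for noise-free systems with $n=L=1$.

- Let $A=C=R=1$ and $Q=\frac12$. Then $\mathcal S=[-\frac12,1]$ and $\tilde Q=\frac12$, but $-\frac12$ is a nonmaximal fixed point.
- Let $A=\frac12$, $C=1$, $R=2$ and $Q=-\frac12$. Then $\mathcal S=\{-1\}$ and $\tilde Q=\frac14$, but $A+CK^+=1$.

The reason is that the cross term $M(\tilde P)$ can prevent observability from passing to the closed loop. We do not use those two theorems. The first example is why we take terminal weights strictly above an element of $\mathcal S$.

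## 3 Main Result

From now on, $T$, $G_K$ and $X(\delta,\eta)$ refer to the choice $\tilde P=P^+$ in (2). Put
$$\bar A=A+CK^+,\quad \bar B=B+DK^+,\quad \Phi=\Phi_{K^+},\quad \Psi(X)=C'\mathcal E(X)\bar A+D'\mathcal E(X)\bar B .$$
Then $G_K=(K-K^+)'\Upsilon(P^+)(K-K^+)$ and
$$T(X)=\Phi(X)-\Psi(X)'\Upsilon(P^++X)^{-1}\Psi(X).\tag{3}$$
For $X\ge0$, the Cauchy–Schwarz inequality and concavity give
$$\Psi(X)'\Psi(X)\lesssim\|X\|\Phi(X),\qquad T(tX)\ge tT(X)\ \ (0\le t\le1),\qquad T(tX)\le tT(X)\ \ (t\ge1).\tag{4}$$

Let $X(\delta)=\lim_{\eta\downarrow0}X(\delta,\eta)$. It solves $(1-\delta)X=T(X)$, and Lemma 3 shows that
$$Y\ge0,\quad T(Y)\ge(1-\delta)Y\quad\Longrightarrow\quad Y\le X(\delta).\tag{5}$$
Moreover, $X(\delta,\eta)\to0$ as $\delta,\eta\downarrow0$. Indeed, the monotone limit $X\ge0$ satisfies $P^++X\in\mathcal S$.

**Definition 1.** The system is *critical* if $r(\Phi)=1$.

**Definition 2.** For a stabilizing gain $K$, let $P^K$ be its cost tuple, so that $P^K-P^+=\sum_{k\ge0}\Phi_K^k(G_K)$. The *cost of the margin* $\delta$ is
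$$\Delta(\delta)=\inf\{\|P^K-P^+\|:\ r(\Phi_K)\le1-\delta\}.$$

**Definition 3.** A family $V=(V_1,\dots,V_L)$ of subspaces of $\mathbb R^n$ is *invariant* if $\bar A_iV_i+\bar B_iV_i\subseteq V_j$ whenever $\rho_{ij}>0$. We write
$$|X|_V=\max\{|X_iv|:\ 1\le i\le L,\ v\in V_i,\ |v|\le1\}.$$
For invariant families $V\subsetneq\hat V$, let $\Pi_i$ be the orthogonal projector onto $\hat V_i\cap V_i^\perp$. Let $\lambda$ be the spectral radius of $\Lambda(X)=\Pi\Phi(X)\Pi$, acting on symmetric tuples with $X=\Pi X\Pi$. The pair $V\subsetneq\hat V$ is *critical* if $\lambda=1$.

**Lemma 5.** Every such pair has $\lambda\le1$. The following estimates hold uniformly over symmetric tuples $X$.

1. If $r(\Phi_K)\lambda<1$, then
$$\|X\Pi\|\lesssim\big\|\big(\Phi(X)-X+(K-K^+)'\Psi(X)\big)\Pi\big\|+|X|_V .$$
2. If $\lambda=1$, there is a nonzero $Z=\Pi Z\Pi\ge0$ such that $V+\operatorname{ran}Z$ is invariant and
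$$|\langle Z,\Phi(X)-X\rangle|\lesssim|X|_V .$$

*Proof.* Start the chain at $i$, and let $y(k)$ be the trajectory under $K^+$ from $y\in\operatorname{ran}\Pi_i$. By invariance of $V$ and $\hat V$,
$$\Pi_{\theta(k+1)}y(k+1)=\Pi_{\theta(k+1)}(\bar A_{\theta(k)}+\bar B_{\theta(k)}\omega(k))\Pi_{\theta(k)}y(k).$$
Hence $y'\Lambda^k(\Pi)_iy=\mathrm E|\Pi_{\theta(k)}y(k)|^2\le y'\Phi^k(I)_iy$, and so $\lambda\le1$.

On tuples $Y=Y\Pi$, not necessarily symmetric, define
$$\mathcal M(Y)=\big[(A+CK)'\mathcal E(Y)\bar A+(B+DK)'\mathcal E(Y)\bar B\big]\Pi .$$
Let $x(k)$ be the trajectory under $K$ from $x$, driven by the same $\theta$ and $\omega$ as $y(k)$. Then
$$x'\mathcal M^k(Y)_iy=\mathrm E\big[x(k)'Y_{\theta(k)}\Pi_{\theta(k)}y(k)\big].$$
By Cauchy–Schwarz, $r(\mathcal M)^2\le r(\Phi_K)\lambda$. Under the hypothesis of part 1, $\mathcal M-1$ is therefore invertible.

For $\rho_{ij}>0$, the matrices $(I-\Pi_j)\bar A_i\Pi_i$ and $(I-\Pi_j)\bar B_i\Pi_i$ map into $V_j$. Thus
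$$\mathcal M(X\Pi)=\big(\Phi(X)+(K-K^+)'\Psi(X)\big)\Pi+O(|X|_V).$$
Subtracting $X\Pi$ and inverting $\mathcal M-1$ proves part 1.

For part 2, Lemma 1 gives a nonzero $Z\ge0$ fixed by the adjoint of $\Lambda$:
$$Z_j=\sum_i\rho_{ij}\Pi_j(\bar A_iZ_i\bar A_i'+\bar B_iZ_i\bar B_i')\Pi_j .$$
The range of each summand lies in $\operatorname{ran}Z_j$, so $V+\operatorname{ran}Z$ is invariant. Finally, $\Pi\Phi(X)\Pi=\Lambda(\Pi X\Pi)+O(|X|_V)$ and $\langle Z,\Lambda(\Pi X\Pi)\rangle=\langle Z,X\rangle$. ∎

We first dispose of the part of the error that lies below $P^+$.

**Lemma 6.** Let $\tilde P\in\mathcal S$, $E=P^+-\tilde P$ and $0\le s<1$. Then $T^N(-sE)\to0$ geometrically.

*Proof.* We may assume $E\ne0$. The inequality $T(-E)\ge-E$ reads
$$E-\Phi(E)\ge\Psi(E)'\Upsilon(\tilde P)^{-1}\Psi(E)\ge0.\tag{6}$$
Hence $V=\operatorname{Ker}E$ is invariant.

Suppose that the pair $V\subsetneq(\mathbb R^n,\dots,\mathbb R^n)$ is critical, and take $Z$ from Lemma 5. Then $\langle Z,E-\Phi(E)\rangle=0$. By (6), both $E-\Phi(E)$ and $\Psi(E)$ vanish on $\operatorname{ran}Z$. Apply part 1 of Lemma 5 to the pair $V\subsetneq V+\operatorname{ran}Z$ with $K=K^\circ$. It gives $EZ=0$, which is impossible because $\operatorname{ran}Z$ is nonzero and orthogonal to $\operatorname{Ker}E$.

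So $\lambda<1$. Since $0\le\Phi^k(E)\le E$, we have $\Phi^k(E)=\Lambda^k(E)$. Hence $\Phi^k(E)\le E/2$ for some $k$, which we fix.

On $0\le Y\le E$, the map $U(Y)=-T(-Y)$ is monotone and convex, with $U(0)=0$ and $U(E)\le E$. In particular $U(tE)\le tE$ for $t\in[0,1]$. By (3) and (4),
$$0\le U(Y)\le(1+\kappa\|Y\|)\Phi(Y).$$
Therefore $U^k(tE)\le\frac34tE$ for all $t$ in some interval $[0,t_0]$ with $0<t_0<1$. Convexity of $U^k$ between $t_0E$ and $E$ then gives $\gamma<1$ such that $U^k(tE)\le\gamma tE$ for all $t\in[0,s]$. Iterating this bound proves the lemma. ∎

**Theorem 1.** Under Assumption 1, let the terminal weight satisfy $P>\tilde P$ for some $\tilde P\in\mathcal S$.

1. If the system is not critical, then $\mathcal R^N(P)\to P^+$ geometrically, and $K^+$ solves Problem 1.
2. If the system is critical, then Problem 1 has no solution. There is a rational $\alpha\in(0,1]$, independent of $P$, such that
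$$\|\mathcal R^N(P)-P^+\|\asymp N^{-\alpha},\qquad \Delta(\delta)\asymp\|X(\delta)\|\asymp\delta^\alpha .$$

*Proof.* Let $E=P^+-\tilde P$. Choose $s,t\in(0,1)$ and $\kappa\ge1$ such that
$$(1-t)(-sE)+tI\le P-P^+\le\kappa I .$$
Monotonicity and concavity give
$$(1-t)T^N(-sE)+tT^N(I)\le\mathcal R^N(P)-P^+\le\kappa T^N(I).$$
By Lemma 6, it suffices to estimate $T^N(I)$. Part 1 follows from $0\le T^N(I)\le\Phi^N(I)$ and Definition 2. Assume now that the system is critical.

*The exponent.* Take a nonzero $H\ge0$ with $\Phi(H)=H$. By (3) and (4), $Y=c\delta H$ satisfies the hypothesis of (5) when $c>0$ is small. Thus $\|X(\delta)\|\gtrsim\delta$. This function is semialgebraic and tends to zero. By Lemma 2, $\|X(\delta)\|\asymp\delta^\alpha$ with a rational $\alpha\in(0,1]$.

The function $\delta\mapsto\sup\{\eta\le1:\|X(\delta,\eta)\|\le2\|X(\delta)\|\}$ is also positive and semialgebraic. So there is an integer $q\ge2n$ such that
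$$W(\delta):=X(\delta,\delta^q)\quad\text{satisfies}\quad\|W(\delta)\|\asymp\delta^\alpha .\tag{7}$$

*Lower bound for the iteration.* For large $N$ we have $X(1/N)\le I$. By (4),
$$T^N(I)\ge(1-1/N)^NX(1/N).\tag{8}$$

*Upper bound for the iteration.* We have $W(\delta)\ge W(\delta/2)>0$, so the eigenvalues of $W_i(\delta/2)^{-1}W_i(\delta)$ are at least $1$. Their product is bounded, by Lemma 2 applied to $\det W_i$. Hence there are $\kappa_1$ and $\delta_1>0$ with
$$W(\delta)\le\kappa_1W(\delta/2)\qquad(\delta\le\delta_1).$$
By (4), the bound $0\le X\le\kappa W(\delta)$ implies
$$T^k(X)\le\max\{1,\kappa(1-\delta)^k\}W(\delta).$$
So the iterates $T^N(I)$ eventually lie below $W(\delta_1)$. Once they lie below $W(\delta)$, they lie below $W(\delta/2)$ after $O(1/\delta)$ further steps, and they stay there. Summing over $\delta=2^{-j}\delta_1$ gives $T^N(I)\le W(\kappa_2/N)$ for a constant $\kappa_2$. Together with (7) and (8), this yields $\|T^N(I)\|\asymp N^{-\alpha}$.

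*The cost of the margin.* The minimizing gain $K$ for $W(\delta)$ satisfies $r(\Phi_K)<1-\delta$ and $P^K-P^+\le W(\delta)$. Hence $\Delta(\delta)\lesssim\delta^\alpha$.

Conversely, let $r(\Phi_K)\le1-\delta$ and put $F(z)=\sum_{k\ge0}z^k\Phi_K^k(G_K)$. Let $z_0=(1-\delta/3)^{-1}\le1+\delta/2$. From (2) and Lemma 1,
$$X(\delta/3)\le z_0F(z_0).$$
The function $\det(1-z\Phi_K)F(z)$ is a polynomial of degree less than $d=Ln(n+1)/2$. For every eigenvalue $\mu$ of $\Phi_K$ and $|z-1|\le\delta/2$, the ratio $|1-\mu z|/|1-\mu|$ lies in $[\frac12,\frac32]$. On $[1-\delta/2,1]$ we also have $0\le F(z)\le F(1)$.

Lagrange interpolation at $d$ equally spaced points of this interval now gives $\|F(z_0)\|\le\kappa_d\|F(1)\|$, where $\kappa_d$ depends only on $d$. Since $F(1)=P^K-P^+$, we obtain $\Delta(\delta)\gtrsim\delta^\alpha$.

Finally, $\Delta(\delta)\to0$, so a solution of Problem 1 would have $P^K=P^+$. This forces $K=K^+$, which is not stabilizing. ∎

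We now bound $\alpha$. Write $W=W(\delta)$ and $\Psi=\Psi(W)$. Then $W\to0$ as $\delta\to0$, and
$$\Phi(W)-W=\Psi'\Upsilon(P^++W)^{-1}\Psi-\delta W-\delta^qI.\tag{9}$$

**Lemma 7.** Let $V\subsetneq\hat V$ be invariant families with no invariant family strictly between them. Suppose $|W|_V\lesssim\varepsilon$, where $\varepsilon=\delta^\beta$ and $0<\beta\le2$. Then $|W|_{\hat V}\lesssim\sqrt\varepsilon$. If the pair is not critical, then $|W|_{\hat V}\lesssim\varepsilon$.

*Proof.* Put $w=\|W\Pi\|$ and $p=\|\Psi\Pi\|$. Then $|W|_{\hat V}\lesssim w+\varepsilon$, and invariance gives $p\lesssim w+\varepsilon$.

If $\lambda<1$, apply part 1 of Lemma 5 with $K=K^+$. By (9),
$$w\lesssim\|W\|p+\delta w+\varepsilon\lesssim(\|W\|+\delta)w+\varepsilon .$$
Since $W\to0$, it follows that $w\lesssim\varepsilon$.

If $\lambda=1$, apply it with $K=K^\circ$ instead. This gives $w\lesssim p+\varepsilon$. Take $Z$ from part 2. The family $V+\operatorname{ran}Z$ must equal $\hat V$, so $Z\gtrsim\Pi$. Pairing (9) with $Z$ gives $p^2\lesssim\delta w+\varepsilon$. Thus $w^2\lesssim\delta w+\varepsilon$, and $w\lesssim\delta+\sqrt\varepsilon\lesssim\sqrt\varepsilon$. ∎

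Within one mode, Lemma 7 allows $n$ successive square roots. Without noise there is a better bound. Its proof uses the low-gain construction of [11].

**Lemma 8.** Let the system be noise-free, and let $\varepsilon=\delta^\beta$ with $0<\beta\le2n$. If $\|W_j\|\lesssim\varepsilon$ for every successor $j\ne i$ of $i$, then $\|W_i\|\lesssim\varepsilon^{1/(2n)}$.

*Proof.* Put $a=\sqrt{\rho_{ii}}\,\bar A_i$, $c=\sqrt{\rho_{ii}}\,C_i$ and $R_0=\Upsilon(P^+)_i$. Restricting to paths that stay in mode $i$ shows that $r(a)\le1$ and that $(a,c)$ is stabilizable. For gains with $\|F\|\le1$, formula (2) gives
$$(1-\delta)W_i\le(a+cF)'W_i(a+cF)+F'R_0F+O(\varepsilon)I.\tag{10}$$

Choose coordinates in which $a=\operatorname{diag}(a_0,a_s)$, where $a_0$ has only unimodular eigenvalues and $r(a_s)<1$. Either block may be absent. Split $c$ into $c_0,c_s$ accordingly. Then $(a_0,c_0)$ is controllable. With $R_1=R_0+I$, $b=a_0^{-1}$ and small $\tau>0$, set
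$$\Gamma=\sum_{k\ge1}(1-\tau)^kb^kc_0R_1^{-1}c_0'(b')^k .$$
Since $\|b^k\|\lesssim k^{n-1}$, we have $\Gamma\lesssim\tau^{1-2n}I$.

In the other direction, let $h=\lfloor1/\tau\rfloor$. Controllability gives $x'\Gamma x\gtrsim\sum_{k=0}^h|(b')^kx|^2$. In a Jordan basis, each coordinate of $(b')^kx$ has modulus $|f(k)|$ for a polynomial $f$ of degree less than $n$. Such polynomials satisfy $\sum_{k=0}^h|f(k)|^2\gtrsim h|f(0)|^2$. This holds because the matrices $\big(h^{-1}\sum_{k=0}^h(k/h)^{l+m}\big)_{0\le l,m<n}$ converge to the positive definite Hilbert matrix. Thus $Y_0=\Gamma^{-1}$ satisfies
$$\tau^{2n-1}I\lesssim Y_0\lesssim\tau I .$$

From $\Gamma=(1-\tau)b(\Gamma+c_0R_1^{-1}c_0')b'$ we obtain
$$\min_{F_0}\big\{(a_0+c_0F_0)'Y_0(a_0+c_0F_0)+F_0'R_1F_0\big\}=a_0'(\Gamma+c_0R_1^{-1}c_0')^{-1}a_0=(1-\tau)Y_0 .$$
The minimizer $F_0$ tends to zero with $\tau$.

For the stable block, let $H>0$ solve $a_s'Ha_s=H-2I$. Then
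$$(a_sx+c_su)'H(a_sx+c_su)\le x'Hx-|x|^2+O(|u|^2).$$
Put $Y=\operatorname{diag}(Y_0,\tau^{2n}H)$ and $F=[F_0\ \ 0]$. For small $\tau\ge2\delta$, the extra identity in $R_1$ absorbs the term $\tau^{2n}O(|u|^2)$. Therefore
$$(1-\delta)Y-(a+cF)'Y(a+cF)-F'R_0F\ \ge\ \operatorname{diag}\big((\tau-\delta)Y_0,\ \tau^{2n}(I-\delta H)\big)\gtrsim\tau^{2n}I .$$

Take $\tau=\kappa\varepsilon^{1/(2n)}$ with a large constant $\kappa\ge2$. The right side then dominates the error term in (10). The comparison argument of Lemma 3 gives $W_i\le Y\lesssim\tau I$. ∎

**Theorem 2.** Under Assumption 1, every critical system satisfies $1/\alpha\le\nu$, where $\nu$ is given by any row below that applies to it.

| Class of systems | $\nu$ |
|---|---|
| (a) all systems | $2^{nL-1}$ |
| (b) irreducible chain, $L\ge2$ | $2^{n(L-1)-1}$ |
| (c) all $\rho_{ij}>0$, $L\ge2$ | $2^{n-1}$ |
| (d) noise-free systems | $\max\{(2n)^{L-1},\,2^{n(L-1)-1}\}$ |

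*Proof.* Order the communicating classes of $\theta$ so that transitions out of a class lead only to earlier classes. Each initial union of classes defines an invariant family, equal to $\mathbb R^n$ on that union and to $\{0\}$ elsewhere. Refine these families to a maximal chain of invariant families, and let $s$ be the number of its critical steps.

Apply Lemma 7 along this chain, starting with $V=0$ and $\varepsilon=\delta^2$. It gives $\|W\|\lesssim\delta^{2^{1-s}}$. By (7),
$$1/\alpha\le2^{s-1}.$$
There are at most $nL$ steps, which proves (a).

For a step $V\subsetneq\hat V$, call an edge $i\to j$ with $\rho_{ij}>0$ *active* if $\Pi_j\bar A_i\Pi_i\ne0$ or $\Pi_j\bar B_i\Pi_i\ne0$. A critical step has a cycle of active edges, since otherwise $\Lambda$ is nilpotent. An active edge $i\to j$ supplies a vector $v$, of the form $\bar A_iy$ or $\bar B_iy$ with $y\in\hat V_i$, such that
$$v\notin V_j,\qquad v\in\hat V_l\ \text{ for every successor }l\text{ of }i.\tag{11}$$
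In case (c), it follows that every critical step increases $\dim\bigcap_jV_j$. So $s\le n$, which proves (c).

Next we show that a communicating class $\mathcal C$ with $\ell\ge2$ modes contributes at most $n(\ell-1)$ critical steps. The active cycles of these steps lie in $\mathcal C$.

If the transition graph on $\mathcal C$ is a single cycle, each critical step increases $\dim V_i$ for every $i\in\mathcal C$. There are then at most $n$ such steps.

Otherwise, every cycle in $\mathcal C$ passes through a mode with at least two successors in $\mathcal C$. So there is an active edge $i\to j$ such that $i$ has another successor $l\in\mathcal C$. Consider the space
$$\mathcal N(V)=\Big\{(v_m)_{m\in\mathcal C}:\ v_m\in V_m,\ \sum_mv_m=0\Big\}.$$
It increases with $V$ and has dimension at most $n(\ell-1)$. By (11), the tuple with $v$ in position $j$, $-v$ in position $l$ and zeros elsewhere lies in $\mathcal N(\hat V)$ but not in $\mathcal N(V)$. This proves the claim.

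Consequently $s\le n(L-1)$ whenever two distinct modes communicate. This proves (b), and it proves (d) for such chains.

It remains to treat a noise-free system whose classes are all single modes. Apply Lemma 8 to the modes in the chosen order. For the first mode we may take $\varepsilon=\delta^{2n}$, which gives the bound $O(\delta)$. By induction, the component of $W$ in the $t$-th mode is
$$O\big(\delta^{1/(2n)^{t-1}}\big).\tag{12}$$
Hence $1/\alpha\le(2n)^{L-1}$. ∎

**Theorem 3.** For each row of Theorem 2 and all $n,L$ allowed in that row, there is a critical system in the class that satisfies Assumption 1 and has $1/\alpha=\nu$. It can be chosen with $P^+=-I$, so that Theorem 1 applies to the zero terminal weight. It also satisfies the exact observability hypothesis of [1] at $\tilde P=-I$. In rows (b) and (c) it can be chosen noise-free.

*Proof.* We first construct systems with $C=R=I$ and $D=Q=0$. For these, $0\in\mathcal S$ and
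$$\mathcal R(X)=A'g(\mathcal E(X))A+B'\mathcal E(X)B,\qquad g(Y)=Y(I+Y)^{-1}.$$
In each construction, the gain $K=-A$ gives $\Phi_K^k(I)=0$ for large $k$, so Assumption 1 holds.

We will show that $P^+=0$, so that $T=\mathcal R$, and then bound $\|X(\delta)\|$ from below. Such a bound also proves criticality, because $r(\Phi)<1$ would force $X(\delta)=0$ for small $\delta$.

Let $S$ be the shift matrix, with $Se_1=0$ and $Se_j=e_{j-1}$ for $j\ge2$. Put $S_i=S$ if $L-i$ is odd and $S_i=S'$ if $L-i$ is even. The *path chain* has $\rho_{ii}=\rho_{i,i+1}=\frac12$ for $i<L$, and $\rho_{LL}=1$. We use the elementary inequalities
$$g(\rho y)/\rho\ge y-y^2,\qquad 2g\big((y+z)/2\big)\ge y,\tag{13}$$
valid for $0<\rho\le1$, $0\le y\le1$ and $z\ge y^2$.

*Construction 1: the value $2^{nL-1}$.* Use the path chain with $A_i=\rho_{ii}^{-1/2}I$ and $B_i=S_i$. The map $\mathcal R$ preserves diagonal tuples. By the proofs of Lemmas 3 and 4 with $\tilde P=0$, the tuple $P^+$ is diagonal.

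List the $nL$ diagonal entries $y_1,\dots,y_{nL}$ by taking the modes in the order $L,\dots,1$. Within mode $i$, take the coordinates in increasing order if $S_i=S$ and in decreasing order otherwise.

Entry $t$ of $\mathcal R$ depends only on $y_1,\dots,y_t$. If the earlier entries vanish, it equals $y_t/(1+\rho_{ii}y_t)$, where $i$ is its mode. By induction, $P^+=0$.

Now let $Y$ have the entries
$$y_1=\delta,\qquad y_t=\sqrt{y_{t-1}/2}.$$
The first entry of $T(Y)$ is at least $(1-\delta)\delta$. If entries $t-1$ and $t$ belong to the same mode, entry $t$ of $T(Y)$ is at least $y_t-y_t^2+y_{t-1}/2=y_t$. Otherwise they are the same coordinate in consecutive modes, and the second inequality in (13) gives the same bound. By (5), $\|X(\delta)\|\ge y_{nL}\asymp\delta^{1/2^{nL-1}}$.

*Construction 2: the value $2^{n(L-1)-1}$, for $L\ge2$.* Let $\rho_{ii}=\rho_{i,i+1}=\frac12$, with indices taken modulo $L$. This chain is irreducible. Take
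$$B=0,\qquad A_i=\sqrt2\,I\ \ (i<L),\qquad A_L=S .$$
On diagonal tuples with entries $y_{i,j}$, the map $\mathcal R$ acts by
$$y_{i,j}\mapsto2g\Big(\frac{y_{i,j}+y_{i+1,j}}2\Big)\ \ (i<L),\qquad y_{L,j}\mapsto g\Big(\frac{y_{L,j-1}+y_{1,j-1}}2\Big)\ \ (j>1),\qquad y_{L,1}\mapsto0 .$$
Order the entries by increasing $j$, and for fixed $j$ by decreasing $i$. The same induction as before gives $P^+=0$.

Define $Y$ by $y_{L,1}=0$, $y_{L-1,1}=\delta$ and $y_{L,j}=y_{1,j-1}/3$ for $j>1$. For all remaining entries, put $y_{i,j}=\sqrt{y_{i+1,j}}$. By (13) and the inequality $g(y/2)\ge y/3$ on $[0,1]$, we have $T(Y)\ge(1-\delta)Y$.

The entry $y_{1,n}$ is reached from $\delta$ through $n(L-1)-1$ square roots. Thus (5) gives the required lower bound for (b).

For $L=2$, all transition probabilities equal $\frac12$ and the value is $2^{n-1}$. Splitting mode 2 into $L-1$ identical, equally likely copies gives (c) for every $L\ge2$.

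*Construction 3: the value $(2n)^{L-1}$.* Use the path chain with
$$B=0,\qquad A_i=\sqrt2\,(I+S_i)\ \ (i<L),\qquad A_L=I .$$
For $i<L$,
$$x'\mathcal R(X)_ix=\min_v\big\{2|v|^2+\xi'(X_i+X_{i+1})\xi\big\},\qquad \xi=(I+S_i)x+v.\tag{14}$$

Let $X\ge0$ be a fixed point. Then $X_L=g(X_L)$, so $X_L=0$. If $X_{i+1}=0$, then
$$X_i=(I+S_i)'X_i(I+X_i/2)^{-1}(I+S_i).$$
So $I+S_i$ preserves $\operatorname{Ker}X_i$ and induces a map of determinant one on the quotient. Comparing determinants of the two quadratic forms on the quotient gives $\det(I+X_i/2)=1$, so $X_i=0$. Hence $P^+=0$.

Now let $X=X(\delta)$ and $\varepsilon_i=\delta^{1/(2n)^{L-i}}$. By (5), $X_L\ge\delta I$, so the system is critical. Since $X\le W$, (12) gives $\|X_i\|\lesssim\varepsilon_i$. We claim that
$$e_n'X_ie_n\gtrsim\varepsilon_i\ \text{ if }L-i\text{ is odd},\qquad e_1'X_ie_1\gtrsim\varepsilon_i\ \text{ if }L-i\text{ is even}.$$

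The claim holds for $i=L$. Suppose it holds for $i+1$. After reversing the coordinates if necessary, we may assume $S_i=S$. The seminorm $|x|_*=(x'X_{i+1}x/\varepsilon_{i+1})^{1/2}$ then satisfies $|x|_*\lesssim|x|$ and $|e_1|_*\gtrsim1$.

Since $X\ge T(X)$, iterating (14) $h$ times gives
$$e_n'X_ie_n\ge\min_v\Big\{2\|v\|^2+\varepsilon_{i+1}\sum_{k=1}^h|x_k|_*^2\Big\}.$$
Here $x_0=e_n$, $x_{k+1}=(I+S)x_k+v_k$ and $\|v\|^2=\sum_{k<h}|v_k|^2$. The binomial formula and Cauchy–Schwarz give
$$x_k=\binom{k}{n-1}e_1+O(k^{n-2})+O(k^{n-1/2}\|v\|).$$
Let $h$ be large and $c>0$ be a small constant. If $\|v\|^2\le c/h$, then $|x_k|_*\gtrsim h^{n-1}$ for $h/2\le k\le h$. Therefore
$$e_n'X_ie_n\gtrsim\min\{h^{-1},\ \varepsilon_{i+1}h^{2n-1}\}.$$
Taking $h=\lceil1/\varepsilon_i\rceil$ proves the claim, because $\varepsilon_{i+1}=\varepsilon_i^{2n}$. Thus $\|X(\delta)\|\gtrsim\delta^{1/(2n)^{L-1}}$. Constructions 2 and 3 together cover (d).

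In every row, Theorem 2 turns these lower bounds into the equality $1/\alpha=\nu$.

*Observability and the terminal weight.* In any of these systems, keep $B,C,D,\rho$ and replace $(A,Q,R)$ by
$$\hat A=A/2,\qquad \hat Q=A'A/2+B'B-I,\qquad \hat R=2I.\tag{15}$$
Substitution gives $\hat\Upsilon(X-I)=\Upsilon(X)$ and $\hat{\mathcal R}(X-I)=\mathcal R(X)-I$. So the new maximal solution is $-I$, while $T$ and $\alpha$ are unchanged.

At $\tilde P=-I$ we have $\tilde Q_i=A_i'A_i/4$. In every construction $\tilde Q_1>0$, and mode 1 has positive initial probability. Hence $\tilde Q_{\theta(0)}^{1/2}x(0)=0$ almost surely implies $x(0)=0$. ∎

**Remark 2.** For $n=1$, the variables $X_i/A_i^2$ in Construction 1 obey the survival recursion of a linear-fractional branching process, and its rate is that of [9]. The repeated square roots in Lemma 7 follow the pattern of [9] and [10]. Counting dimensions alone gives only row (a). The other rows need (11), which expresses that the next state is chosen before the next mode is known. Row (d) also needs the Jordan blocks of Construction 3, which produce exponents that are not powers of two. For example, the worst noise-free rate with two modes is $N^{-1/6}$ for $n=3$ and $N^{-1/16}$ for $n=5$.

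## 4 Numerical example

Take $n=4$ and two modes chosen by a fair coin, with no multiplicative noise. Construction 2 and (15) give
$$A_1=\tfrac1{\sqrt2}I,\quad A_2=\tfrac12S,\quad C_i=I,\quad R_i=2I,\quad Q_1=0,\quad Q_2=-\operatorname{diag}\big(1,\tfrac12,\tfrac12,\tfrac12\big).$$
Let the terminal weight be zero, let $x(0)=e_4$, and let $\theta(0)$ be uniform. By Theorems 1 and 3, the optimal cost satisfies $J_N^*+1\asymp N^{-1/8}$.

An explicit lower bound follows from (8). Put $\delta=1/N$, and let $y_1,\dots,y_4$ be the diagonal entries of $(X_1(\delta)+X_2(\delta))/2$. They are the positive solutions of
$$(1-\delta)y_j=\frac{y_j}{1+y_j}+\frac{y_{j-1}}{2(1+y_{j-1})},\qquad y_0=0 .$$
For the horizons below we have $X(\delta)\le I$, so $J_N^*+1\ge(1-1/N)^Ny_4$. The values of $y_j$ are rounded.

| $N$ | $y_2$ | $y_3$ | $y_4$ | lower bound on $J_N^*+1$ |
|---|---|---|---|---|
| $10^4$ | $7.15\cdot10^{-3}$ | $6.14\cdot10^{-2}$ | $0.185$ | $0.068$ |
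| $10^8$ | $7.07\cdot10^{-5}$ | $5.96\cdot10^{-3}$ | $0.056$ | $0.020$ |
| $10^{16}$ | $7.07\cdot10^{-9}$ | $5.95\cdot10^{-5}$ | $0.00547$ | $0.002$ |

Thus $10^{16}$ Riccati steps still leave an error of at least $0.002$, although the system is stabilizable and exactly observable and $\mathcal S\neq\emptyset$.

## 5 Conclusions

For a mean square stabilizable Markov jump system with $\mathcal S\ne\emptyset$, the Riccati iteration converges to the maximal solution from every terminal weight strictly above an element of $\mathcal S$. The rate is geometric or an exact rational power of the horizon. In the second case, the same exponent gives the cost of a stability margin. We found its worst value for general systems, noise-free systems, irreducible chains and chains with positive transition probabilities. None of these values improves under the exact observability hypothesis of [1], when every mode has positive initial probability. The extremal examples use $n$ inputs, and we have not determined the worst exponent for a prescribed smaller number of inputs.
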